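# A Short Proof of the Parameterized Dichotomy for Planning without Preconditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bäckström, Jonsson, Ordyniak and Szeider (2012) classified propositional planning without preconditions, with the plan length $k$ as parameter. If every action has at most $e$ effects, for a fixed $e$, then the problem is fixed-parameter tractable for $e\le2$ and W[1]-complete for $e\ge3$. Their algorithm replaces each action by a gadget, translates the result into a Directed Steiner Tree instance, and calls an algorithm for that problem. We give a shorter proof of the dichotomy whose algorithmic half is self-contained. One short induction on action sequences yields a recurrence that solves the case $e\le2$, over arbitrary finite domains, in $9^k$ times polynomial time. We also reprove, without the gadget, that the case $e=2$ has no polynomial kernel unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

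## 1 Introduction

In propositional planning one looks for a sequence of actions that leads from a given assignment of variables to an assignment satisfying a goal. An action can be used when its *preconditions* hold, and it then overwrites some variables as prescribed by its *effects*. The problem is PSPACE-complete in general. Finding a shortest plan is NP-hard even for actions with no preconditions and two effects [6].

Downey, Fellows and Stege [9] proposed the plan length as a parameter. Bäckström et al. [1] analyzed Bylander's restrictions on the numbers of preconditions and effects from this point of view, but left open the case of no preconditions and a fixed number of effects. Bäckström, Jonsson, Ordyniak and Szeider [2] settled that case with a dichotomy.

The substantial half of their theorem is the algorithm for two effects, and its proof has three stages. First, every action is replaced by a chain of $k+3$ new actions, so that no action sets two variables to their goal values. Second, plans for the new instance are shown to correspond to Steiner trees in a digraph. Third, the fixed-parameter tractability of Directed Steiner Tree [12] is invoked. The journal version [3] also goes through Steiner trees.

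### New Contributions

We give a new proof of the main theorem of [2].

**(1)** *Let $e$ be fixed. Planning with no preconditions and at most $e$ effects per action, parameterized by plan length, is fixed-parameter tractable if $e\le2$ and W[1]-complete if $e\ge3$.*

All three stages are replaced by one lemma. Call an effect *bad* if it contradicts the goal. When actions have at most two effects, a useful action has at most one bad effect, and a set with at most one element lies in $Y_1\cup Y_2$ only if it lies in $Y_1$ or in $Y_2$. By induction, this lets us split a planning task into two independent tasks (Lemma 1). The algorithm fills in a table with the resulting recurrence. No auxiliary instance, graph or tree is constructed, and no outside result is used. Actions that set several variables to their goal values, which forced the gadget in [2], need no separate treatment.

The W[1]-hardness reduction in [2] is already short, and we keep it. We add a direct argument for membership in W[1], which [2] takes from [1].

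The gadget is used once more in [2], for a kernel lower bound. It can be avoided there as well.

**(2)** *Planning with no preconditions and at most two effects per action, parameterized by plan length, has no polynomial kernel unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

We do not revisit the separate results of [2] on the PUBS restrictions.

Several ideas below come from earlier work. The division into good and bad effects is from [2]. Reasoning backwards from the last action is standard goal regression. Reversing time exchanges delete effects with preconditions (see Suda [15]), and Keyder and Geffner [13] related delete-free planning with single preconditions to Steiner trees. Dynamic programming over splits of a terminal set is the method of Dreyfus and Wagner [10], and applying it to the Steiner instance of [2] would give the same exponential factor as ours. Our contribution is the simpler proof, which obtains such a recurrence directly for action sequences.

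## 2 Parameterized Complexity

We follow the terminology of [11]. A problem with parameter $k$ is *fixed-parameter tractable* if instances of size $n$ can be decided in time $f(k)n^{O(1)}$ for a computable $f$. An *fpt-reduction* is a many-one reduction that runs within such a bound and whose output parameter is bounded by a computable function of $k$. A *polynomial kernel* is a polynomial-time map to an equivalent instance of the same problem, with size and parameter bounded by a polynomial in $k$.

For the W[1]-completeness part of (1) we need two standard complete problems.

**Proposition 1** ([14], [7]). *The following problems are W[1]-complete.*

- Multicolored Clique: *given a graph partitioned into $k\ge2$ independent sets, with parameter $k$, decide whether it has a clique on $k$ vertices.*
- Short Turing Machine Acceptance: *given a nondeterministic single-tape Turing machine, a word and a parameter $s$, decide whether the machine can accept the word within $s$ steps. The alphabet and the state set are part of the input.*

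The next tool is needed only for (2). A *polynomial equivalence relation* is an equivalence relation on strings that is decidable in polynomial time and divides the strings of length at most $n$ into $n^{O(1)}$ classes. An *OR-cross-composition* of a language $L$ into a parameterized problem $Q$ takes strings $x_1,\dots,x_t$ from one class of such a relation. In polynomial time it outputs an instance of $Q$ that is a Yes-instance exactly if some $x_i\in L$, and whose parameter is polynomially bounded in $\max_i|x_i|+\log t$.

**Proposition 2** (Bodlaender, Jansen and Kratsch [5]). *If an NP-hard language has an OR-cross-composition into $Q$, then $Q$ has no polynomial kernel unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

## 3 Planning Framework

We use the SAS⁺ formalism [4], restricted to actions without preconditions. An instance $\mathbb P=\langle V,D,A,I,G\rangle$ has finite sets $V$ of variables, $D$ of values and $A$ of actions. A *state* is a map $V\to D$, and $I$ is the initial state. The goal $G$ is a partial map $V\to D$, and so is $\mathrm{eff}(a)$ for every action $a$. Each assignment made by $\mathrm{eff}(a)$ is an *effect* of $a$. Executing $a$ overwrites the current state wherever $\mathrm{eff}(a)$ is defined. A *plan* is a sequence of actions that turns $I$ into a state extending $G$.

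> $(0,e)$-Bounded Planning
>
> *Instance:* An instance $\mathbb P$ as above with at most $e$ effects per action, and a positive integer $k$.
>
> *Parameter:* $k$.
>
> *Question:* Is there a plan for $\mathbb P$ with at most $k$ actions?

A variable is *flawed* in a state if it has a goal value and its current value is different. Let $B$ be the set of variables flawed in $I$. Among the variables that have a goal value, let $\mathrm{good}(a)$ consist of those that $a$ sets to this value, and $\mathrm{bad}(a)$ of those that $a$ sets to another value. We call the corresponding effects *good* and *bad*.

Executing $a$ changes the set $X$ of flawed variables into

$$X\cdot a=(X\setminus\mathrm{good}(a))\cup\mathrm{bad}(a).$$

We use this formula for every $X\subseteq V$, and extend it to action sequences from left to right. Thus **a sequence $\omega$ is a plan if and only if $B\cdot\omega=\varnothing$.** Two consequences are immediate.

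**(F1)** Every variable that is flawed at some point of a plan lies in $\mathrm{good}(a)$ for some action $a$ of the plan. In particular, $|B|\le ek$ in every Yes-instance.

**(F2)** Actions with $\mathrm{good}(a)=\varnothing$ can be deleted from any plan. Indeed, such an action satisfies $X\subseteq X\cdot a$, and every action preserves inclusions.

In reductions we specify only $V$, $B$ and the disjoint sets $\mathrm{good}(a)$ and $\mathrm{bad}(a)$. Such data are realized over $D=\{0,1\}$: the goal is $0$ everywhere, $I$ is $1$ exactly on $B$, and $a$ writes $0$ on $\mathrm{good}(a)$ and $1$ on $\mathrm{bad}(a)$.

## 4 Parameterized Complexity of $(0,e)$-Bounded Planning

Theorems 1 and 2 together prove the dichotomy (1).

### 4.1 Hardness Results

**Theorem 1.** *For every fixed $e\ge3$, $(0,e)$-Bounded Planning is W[1]-complete. Hardness holds already for $|D|=2$.*

*Proof.* For hardness we use the reduction of [2] from Multicolored Clique. Let $H$ be a graph with parts $U_1,\dots,U_k$. The variables are the vertices of $H$ and symbols $p_{ij}$ for $1\le i<j\le k$, and $B$ is the set of all $p_{ij}$. There are two kinds of actions:

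- for each vertex $v$, an action with good set $\{v\}$ and empty bad set;
- for each edge $uv$ between $U_i$ and $U_j$, where $i<j$, an action with good set $\{p_{ij}\}$ and bad set $\{u,v\}$.

The length bound is $\binom k2+k$. A $k$-clique gives a plan of this length: execute its edge actions and then its vertex actions. Conversely, by (F1) any plan contains the actions of at least $\binom k2$ distinct edges and of all their endpoints. If the plan meets the bound, these edges have at most $k$ endpoints in total, so they form a $k$-clique.

For membership we reduce to Short Turing Machine Acceptance. By (F1) we may assume $|B|\le ek$. The machine has a tape symbol for each variable, and its input word lists $B$. It performs at most $k$ rounds, counted in its state. In each round it guesses an action $a$ and stores it in its state, overwrites all members of $\mathrm{good}(a)$ by a filler symbol, and appends the members of $\mathrm{bad}(a)$. It accepts if no variable is left on the tape after its last round, which is possible exactly when a plan of length at most $k$ exists. The word never grows beyond $2ek$ symbols, so $O(ek^2)$ steps suffice. The machine can be constructed in time polynomial in $|\mathbb P|+k$. ∎

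### 4.2 Fixed-Parameter Tractability

For $X,Y\subseteq V$ and $\ell\ge0$, write $X\xrightarrow{\ell}Y$ if some sequence $\omega$ of exactly $\ell$ actions satisfies $X\cdot\omega\subseteq Y$. We have to decide whether $B\xrightarrow{\ell}\varnothing$ for some $\ell\le k$.

Clearly $X\xrightarrow{0}Y$ means $X\subseteq Y$. Moreover, $W\cdot a\subseteq Y$ holds exactly if $\mathrm{bad}(a)\subseteq Y$ and $W\subseteq Y\cup\mathrm{good}(a)$. Applied to the last action of a sequence, this gives

$$X\xrightarrow{\ell+1}Y\iff\text{some }a\in A\text{ has }\mathrm{bad}(a)\subseteq Y\text{ and }X\xrightarrow{\ell}Y\cup\mathrm{good}(a).\tag{R}$$

Iterating (R) produces too many different target sets. The next lemma lets us take each union apart as soon as it appears.

**Lemma 1.** *Suppose that $|\mathrm{bad}(a)|\le1$ for all $a\in A$, and let $X,Y_1,Y_2\subseteq V$. Then $X\xrightarrow{\ell}Y_1\cup Y_2$ if and only if $X$ is a disjoint union $X_1\cup X_2$ and $\ell=\ell_1+\ell_2$, with*

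$$X_1\xrightarrow{\ell_1}Y_1\quad\text{and}\quad X_2\xrightarrow{\ell_2}Y_2.$$

*Here the sets $X_i$ may be empty and the numbers $\ell_i$ may be zero.*

*Proof.* We use induction on $\ell$, for all $X,Y_1,Y_2$ at once. For $\ell=0$ both sides say that $X\subseteq Y_1\cup Y_2$. Let $\ell>0$.

Suppose that $X\xrightarrow{\ell}Y_1\cup Y_2$. By (R), some action $a$ has $\mathrm{bad}(a)\subseteq Y_1\cup Y_2$ and

$$X\xrightarrow{\ell-1}(Y_1\cup\mathrm{good}(a))\cup Y_2.\tag{$*$}$$

Since $|\mathrm{bad}(a)|\le1$, we may assume by symmetry that $\mathrm{bad}(a)\subseteq Y_1$. The induction hypothesis splits $(*)$ into $X_1\xrightarrow{j}Y_1\cup\mathrm{good}(a)$ and $X_2\xrightarrow{\ell-1-j}Y_2$. By (R), the first of these gives $X_1\xrightarrow{j+1}Y_1$, as required.

Conversely, suppose that a splitting is given, where by symmetry $\ell_1>0$. By (R), some action $a$ has $\mathrm{bad}(a)\subseteq Y_1$ and $X_1\xrightarrow{\ell_1-1}Y_1\cup\mathrm{good}(a)$. The induction hypothesis gives $(*)$, and then (R) gives $X\xrightarrow{\ell}Y_1\cup Y_2$. ∎

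**Theorem 2.** *$(0,2)$-Bounded Planning can be solved in time $9^k(|\mathbb P|+k)^{O(1)}$. Hence $(0,e)$-Bounded Planning is fixed-parameter tractable for $e\le2$.*

*Proof.* By (F1) we reject if $|B|>2k$. By (F2) we discard all actions without a good effect, so that every remaining action has at most one bad effect. Applying Lemma 1 to the right-hand side of (R) shows that $X\xrightarrow{\ell+1}Y$ if and only if there are $a\in A$, $Z\subseteq X$ and $0\le i\le\ell$ with

$$\mathrm{bad}(a)\subseteq Y,\qquad Z\xrightarrow{i}\mathrm{good}(a),\qquad X\setminus Z\xrightarrow{\ell-i}Y.$$

For $\ell=0,1,\dots,k$ in turn, tabulate the truth value of $X\xrightarrow{\ell}Y$ for all

$$X\subseteq B\quad\text{and}\quad Y\in\{\varnothing\}\cup\{\mathrm{good}(a):a\in A\}.$$

The entries with $\ell=0$ are inclusion tests. The recurrence computes every other entry from earlier entries of the same table. Accept if $B\xrightarrow{\ell}\varnothing$ for some $\ell\le k$.

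There are $3^{|B|}\le9^k$ pairs $Z\subseteq X\subseteq B$. For each pair there are at most $k^2(|A|+1)^2$ choices of $\ell$, $i$, $a$ and $Y$. This gives the stated running time. ∎

## 5 Kernel Lower Bounds

The following construction combines two known devices. One is the encoding of domination by Steiner trees (see Dom, Lokshtanov and Saurabh [8]). The other is the use in [2] of a long chain of actions, which a short plan can afford for only one of the composed instances.

**Theorem 3.** *$(0,2)$-Bounded Planning has no polynomial kernel unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, even for $|D|=2$.*

*Proof.* We apply Proposition 2 to the NP-hard problem Dominating Set. An instance is a graph on $m$ vertices with a bound $q$, where $1\le q\le m$. It asks for a set of at most $q$ vertices such that every vertex is *dominated* by one of them, that is, equal or adjacent to it. Call two instances equivalent if they have the same $m$ and $q$. Malformed strings form one further class, for which we output a fixed No-instance.

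So let $H_1,\dots,H_t$ be graphs on a common vertex set $U$ of size $m$, each with bound $q$. The variables are the elements of $U$, together with $x_{i,w}$ and $r_{i,j}$ for $1\le i\le t$, $w\in U$ and $1\le j\le q$. Put $B=U$ and $k=m+2q$. Write $v\mapsto v'$ for the action with good set $\{v\}$ and bad set $\{v'\}$. For each $i$ we include the following actions:

- $u\mapsto x_{i,w}$, whenever $w$ dominates $u$ in $H_i$;
- $x_{i,w}\mapsto r_{i,1}$, for every $w\in U$;
- a *chain* of $q$ actions, namely $r_{i,j}\mapsto r_{i,j+1}$ for $1\le j<q$, followed by an action with good set $\{r_{i,q}\}$ and empty bad set.

The construction takes polynomial time, and $k\le3m$.

Suppose that $W$ dominates $H_i$ and $|W|\le q$. For each $u\in U$, execute $u\mapsto x_{i,w}$ for some $w\in W$ dominating $u$. Then execute $x_{i,w}\mapsto r_{i,1}$ for all $w\in W$, and finally the $i$th chain. This is a plan of length at most $k$.

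Conversely, take a plan of length at most $k$. Every action has exactly one good effect, so by (F1) at most $k$ variables are ever flawed, and at most $2q$ of them lie outside $U$. Let $W_i$ be the set of those $w$ for which $x_{i,w}$ is ever flawed. If $W_i\ne\varnothing$, then repeated use of (F1) shows that each of $r_{i,1},\dots,r_{i,q}$ is flawed at some point. Hence

$$\sum_{i:\,W_i\ne\varnothing}(|W_i|+q)\le2q.$$

So at most one $W_i$ is nonempty, and it has at most $q$ elements. By (F1), for every $u\in U$ the plan contains an action $u\mapsto x_{i,w}$. Then $w\in W_i$, so the index $i$ is the same for all $u$, and $W_i$ dominates $H_i$. ∎

## 6 Conclusion

The tractable half of the dichotomy of [2] follows from the regression rule (R) and a single induction. The proof also shows where the boundary comes from. The algorithm uses the bound on the number of effects only to bound $|B|$ and to ensure at most one bad effect per action. It therefore solves every instance with no preconditions and at most one bad effect per action in time $3^{|B|}(|\mathbb P|+k)^{O(1)}$, however many good effects there are.

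With two bad effects, Lemma 1 fails. A single action with good set $\{p\}$ and bad set $\{u,v\}$ gives $\{p\}\xrightarrow{1}\{u\}\cup\{v\}$, and this cannot be split. The edge actions in the hardness reduction have exactly this form.

## References

[1] C. Bäckström, Y. Chen, P. Jonsson, S. Ordyniak and S. Szeider. The complexity of planning revisited: a parameterized analysis. *Proc. AAAI*, 2012. arXiv:1208.2566.

[2] C. Bäckström, P. Jonsson, S. Ordyniak and S. Szeider. Parameterized complexity and kernel bounds for hard planning problems. arXiv:1211.0479, 2012.

[3] C. Bäckström, P. Jonsson, S. Ordyniak and S. Szeider. A complete parameterized complexity analysis of bounded planning. *J. Comput. Syst. Sci.* 81, 2015. arXiv:1310.7828.

[4] C. Bäckström and B. Nebel. Complexity results for SAS⁺ planning. *Computational Intelligence* 11, 1995.

[5] H. L. Bodlaender, B. M. P. Jansen and S. Kratsch. Kernelization lower bounds by cross-composition. *SIAM J. Discrete Math.* 28, 2014. arXiv:1206.5941, Corollary 2.

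[6] T. Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence* 69, 1994.

[7] L. Cai, J. Chen, R. G. Downey and M. R. Fellows. On the parameterized complexity of short computation and factorization. *Arch. Math. Logic* 36, 1997.

[8] M. Dom, D. Lokshtanov and S. Saurabh. Incompressibility through colors and IDs. *Proc. ICALP*, 2009.

[9] R. G. Downey, M. R. Fellows and U. Stege. Parameterized complexity: a framework for systematically confronting computational intractability. In *Contemporary Trends in Discrete Mathematics*, DIMACS Series 49, 1999.

[10] S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks* 1, 1971.

[11] J. Flum and M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.

[12] J. Guo, R. Niedermeier and O. Suchý. Parameterized complexity of arc-weighted directed Steiner problems. *SIAM J. Discrete Math.* 25, 2011.

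[13] E. Keyder and H. Geffner. Trees of shortest paths vs. Steiner trees: understanding and improving delete relaxation heuristics. *Proc. IJCAI*, 2009.

[14] K. Pietrzak. On the parameterized complexity of the fixed alphabet shortest common supersequence and longest common subsequence problems. *J. Comput. Syst. Sci.* 67, 2003.

[15] M. Suda. Duality in STRIPS planning. arXiv:1304.0897, 2013.
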